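# A DIMENSION-FREE LIKELIHOOD APPROACH FOR THE DATA-DRIVEN CHANCE-CONSTRAINED KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chance-constrained knapsack problem (CCKP), the selected items may exceed the capacity with probability at most $\alpha$. Suppose that the volumes are independent, lie in known intervals, and are otherwise known only through samples. The standard distribution-free guarantees then pay one of two prices: (1) sampling approaches need on the order of $1/\alpha$ observations; (2) robust approaches protect each item separately, so their conservativeness grows with the number of items. We show that neither price is inherent in certifying a solution chosen independently of the samples. Our main result is a finite-sample theorem for empirical likelihood with arbitrarily many populations. Given at least two observations per item, one log-likelihood budget of $12\log(1/(\gamma\beta))$, shared by all items, bounds the probability of any fixed event up to an additive error $\gamma$ with confidence $1-\beta$. For a knapsack constraint, we derive a polynomial-time version of this bound that is nearly optimal for every distribution. If any valid procedure certifies risk $\alpha$ from $m_0$ samples per item, then ours certifies risk $2\alpha$ from $m_0$ times a polylogarithm of $1/\alpha$ and $1/\beta$, whatever the number $n$ of items. The statistical optimality extends to all monotone constraints with an additional factor $\log n$.

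**Key words.** robust optimization, knapsack problem, chance constraint, empirical likelihood, sample complexity

**MSC codes.** 90C15, 90C17, 90C27, 62G15

## 1. Introduction.

Knapsack constraints describe the use of a limited resource, and the amount consumed by each item is often uncertain. A standard model for this situation is the chance-constrained knapsack problem

$$\text{(CCKP)}\quad \max_{x\in\{0,1\}^n}\left\{\sum_{i=1}^n c_ix_i:\ p(x):=\operatorname{Prob}\left(\sum_{i=1}^n\tilde a_ix_i>b\right)\le\alpha\right\},\tag{1.1}$$

where $c_i$ is the value of item $i$, the volumes $\tilde a_i$ are independent, and $\alpha$ is the risk tolerance. In practice the decision-maker has only a few observations of each volume, so even the feasibility of a given solution is a statistical question.

Stochastic optimization answers this question by counting violations among observed scenarios [5, 13]. Its guarantees hold for every distribution, but they require on the order of $1/\alpha$ scenarios. Smaller samples are known to suffice under concentration or tail assumptions [7, 16].

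Distributionally robust optimization instead protects against an ambiguity set. Xu, Zhang, Xu, and Long [21], whose work is our starting point, seek a nonparametric set that is reliable under limited samples without being overly conservative. They bound the tail of each volume by a dominating function and take the product of the resulting sets. Their data-driven version substitutes estimates and carries no confidence statement. Bertsimas, Gupta, and Kallus [2] obtain such a statement from a confidence band for each marginal. However, a product of confidence sets lets all $n$ estimates err in the same direction, and the required protection then grows linearly in $n$ (Remark 5.3).

Empirical likelihood [18] suggests letting all items share one budget for departing from the data. For a fixed number of populations and sample sizes tending to infinity, a $\chi^2_1$ quantile is the correct budget under regularity conditions. The closest work to ours is that of Lam and Qian [12], who prove this for simulation outputs driven by independent inputs. Likelihood-ratio limits also appear in the classical problem of bounding system reliability from component tests [14], for which Buehler [4] constructed exact limits. For one population, the likelihood ball has asymptotic guarantees [9, 19] and a finite-sample bound for a bounded mean [6]. These results do not cover many populations with few observations each, and the $\chi^2_1$ calibration fails in that regime (Remark 2.5).

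This article gives a calibration that holds for any number of populations and any event. We are not aware of an earlier finite-sample result of this kind. Our contributions are the following.

1. We prove that a shared budget of $12\log(1/(\gamma\beta))$ bounds the expectation of any fixed $[0,1]$-valued loss, up to $\gamma$ and with confidence $1-\beta$ (Theorem 2.2). The only assumptions are independence and at least two observations per item.
2. For a fixed knapsack solution with volumes in known intervals, we give a bound computable in polynomial time (Theorems 3.2 and 4.1). Up to a factor of two in the risk, its sample size is within $O(\log^2(1/\alpha)\log(1/(\alpha\beta)))$ of that of any valid procedure, for every distribution and every $n$ (Corollary 5.1).
3. We extend this optimality, with an additional factor $\log n$ and without a running-time guarantee, to all monotone events. These include joint chance constraints on any number of knapsacks (Theorem 5.4).

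Choosing among a finite family $X$ of solutions with the same samples replaces $\beta$ by $\beta/|X|$ (Corollary 4.2).

**Organization.** Section 2 introduces the ambiguity set and proves its validity. Section 3 bounds the violation probability and analyzes the conservativeness of the bound. Section 4 gives the solution method. Section 5 derives sample sizes and treats monotone constraints. Section 6 concludes.

**Notation.** The point mass at $y$ is $\delta_y$, relative entropy is $\mathrm{KL}$, and logarithms are natural. We write $\mathbb E_Q$ for expectation under a law $Q$ of the volumes, and $\mathbb E$ for expectation over the samples. We use $1/0=\infty$.

## 2. Likelihood-based robust approach for the CCKP.

Let $\tilde a_i$ have an unknown law $F_i$ on a known Borel subset $\Xi_i$ of a Euclidean space. Put $F=F_1\otimes\dots\otimes F_n$ and $\Xi=\Xi_1\times\dots\times\Xi_n$. We observe $y_{i,1},\dots,y_{i,m_i}$ from $F_i$, and all observations are independent. Let $\hat F_i$ be the empirical law of item $i$, and let $\hat F$ be the product of these laws.

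**Definition 2.1** (likelihood ambiguity set). *For a product law $Q=Q_1\otimes\dots\otimes Q_n$ on $\Xi$, let*

$$\Lambda(Q):=\sum_{i=1}^n\Lambda_i(Q_i),\qquad \Lambda_i(Q_i):=m_i\,\mathrm{KL}(\hat F_i\,\|\,Q_i).$$

*The ambiguity set $\mathcal F(r)$ consists of the product laws with $\Lambda(Q)\le r$.*

Equivalently, $\Lambda_i(Q_i)$ is the minimum of $-\sum_{j=1}^{m_i}\log(m_iw_j)$ over all representations

$$Q_i=w_0R_i+\sum_{j=1}^{m_i}w_j\delta_{y_{i,j}},\tag{2.1}$$

where $w$ is a probability vector and $R_i$ is any law on $\Xi_i$. Thus the budget can be spent on reweighting observations or on values that were never observed.

**Theorem 2.2.** *Suppose that $m_i\ge2$ for all $i$. Let $h:\Xi\to[0,1]$ be a Borel function, and let $\varphi:\mathbb R\to[0,\infty)$ be convex and nondecreasing. Define*

$$M(h):=\sup_Q\ \varphi(\mathbb E_Qh)\,e^{-\Lambda(Q)/12},$$

*where the supremum is over product laws. Then*

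$$\mathbb E\left[\frac1{M(h)}\right]\le\frac1{\varphi(\mathbb E_Fh)}.\tag{2.2}$$

*Consequently, if $\gamma,\beta\in(0,1)$ and $r\ge12\log(1/(\gamma\beta))$, then with probability at least $1-\beta$,*

$$\mathbb E_Fh<\sup_{Q\in\mathcal F(r)}\mathbb E_Qh+\gamma.\tag{2.3}$$

*Proof.* Both suprema are unchanged if each $R_i$ in (2.1) is restricted to a point mass. They are therefore universally measurable functions of the samples, and we use completed measures.

First, suppose that every $m_i$ is 2 or 3. We use induction on $n$. For $n=1$, inequality (2.2) is Lemma 2.3 below with $Y_j=h(y_{1,j})$ and $B=\sup h$.

For $n>1$, fix the samples of item 1, and let $\mathbb E'$ denote expectation over the other samples. Let $f(a_1)$ be the mean of $h(a_1,\cdot)$ under $F_2\otimes\dots\otimes F_n$. For any $Q_1$ with finite $\Lambda_1(Q_1)$,

$$M(h)\ge e^{-\Lambda_1(Q_1)/12}\,M\left(\int h(a_1,\cdot)\,dQ_1(a_1)\right),$$

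where the last $M$ refers to items $2,\dots,n$. The induction hypothesis gives

$$\mathbb E'\left[\frac1{M(h)}\right]\le\frac{e^{\Lambda_1(Q_1)/12}}{\varphi(\mathbb E_{Q_1}f)}.$$

The infimum of the right-hand side over $Q_1$ is $1/M(f)$, where $M$ now refers to item 1 alone. Applying the case $n=1$ proves (2.2).

Second, consider general sample sizes. Partition the samples of item $i$ into blocks $\ell$ of sizes $m_{i,\ell}\in\{2,3\}$, and regard each block as a separate item with law $F_i$. Define

$$h'\big((a_{i,\ell})_{i,\ell}\big):=\sum_{\ell_1,\dots,\ell_n}\left(\prod_{i=1}^n\frac{m_{i,\ell_i}}{m_i}\right)h(a_{1,\ell_1},\dots,a_{n,\ell_n}).$$

Under block laws $Q_{i,\ell}$, the mean of $h'$ equals $\mathbb E_Qh$, where $Q_i=\sum_\ell(m_{i,\ell}/m_i)Q_{i,\ell}$. In particular, its true mean is $\mathbb E_Fh$. By (2.1), $\Lambda(Q)$ is at most the total cost of the block laws. Hence $M(h)\ge M(h')$, and the first step applies.

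Finally, let $\mu=\mathbb E_Fh$. Inequality (2.3) is automatic if $\mu<\gamma$. Otherwise take $\varphi(z)=\max\{z-\mu+\gamma,0\}$, so that $\varphi(\mu)=\gamma$ and $\varphi\le1$ on $[0,1]$. If (2.3) fails, then $\varphi(\mathbb E_Qh)=0$ throughout $\mathcal F(r)$, and thus $M(h)\le e^{-r/12}\le\gamma\beta$. By (2.2) and Markov's inequality, this has probability at most $\beta$. ∎

The set $\mathcal F(r)$ need not contain $F$, and it never does when $F$ has a density. Theorem 2.2 says that it nevertheless contains a law that is almost as unfavorable as $F$ for the given loss. Applying the theorem to $1-h$ gives a lower confidence bound as well.

The induction follows the pattern of Maurey's infimum-convolution inequalities [15]. It works because the one-item inequality below has constant exactly one; any larger constant would be raised to the power $n$. The mean-one product in its proof is the kind used in betting confidence intervals [20].

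**Lemma 2.3.** *Let $m\in\{2,3\}$. Let $Y_1,\dots,Y_m\le B$ be independent bounded random variables with common mean $\mu$, and let $\varphi$ be as in Theorem 2.2. Define*

$$M:=\max_w\ \varphi\Big(w_0B+\sum_{j=1}^mw_jY_j\Big)\prod_{j=1}^m(mw_j)^{1/12},$$

*where $w$ ranges over probability vectors. Then $\mathbb E[1/M]\le1/\varphi(\mu)$.*

*Proof.* We may assume that $\varphi(\mu)>0$. Choose $\lambda\ge0$ such that $\varphi(z)\ge\varphi(\mu)(1+\lambda(z-\mu))$ for all $z$, and put $T=\lambda(B-\mu)\ge0$.

Let $q\in[0,1)$ maximize $(1+qT)(1-q)^{m/12}$. Comparison with $q=0$ and the first-order condition give

$$(1+qT)(1-q)^{m/12}\ge1,\qquad \frac{(1-q)T}{1+qT}\le\frac m{12}.\tag{2.4}$$

Hence the variables

$$z_j:=\frac{(1-q)\lambda(Y_j-\mu)}{m(1+qT)}$$

are independent, have mean zero, and are at most $1/12$.

Take $v_1,\dots,v_m$ from Lemma 2.4, and set $w_j=(1-q)v_j/m$ for $j\ge1$. The remaining weight satisfies $w_0\ge q$, so

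$$1+\lambda\Big(w_0B+\sum_jw_jY_j-\mu\Big)\ge(1+qT)\Big(1+\sum_jv_jz_j\Big).$$

Together with (2.4) and Lemma 2.4, this gives

$$\frac{\varphi(\mu)}{M}\le\frac{5+\prod_j(1-6z_j)}6.$$

The right-hand side has expectation one. ∎

**Lemma 2.4.** *Let $m\in\{2,3\}$ and $z_1,\dots,z_m\le1/12$. There are $v_1,\dots,v_m>0$ with $\sum_jv_j\le m$ such that*

$$\Big(1+\sum_jv_jz_j\Big)\Big(\prod_jv_j\Big)^{1/12}\,\frac{5+\prod_j(1-6z_j)}6\ge1.\tag{2.5}$$

*Proof.* Let $H$ be the harmonic mean of the numbers $1-6z_j$, and let $g$ be their product. Then $H\ge1/2$ and $g\ge H^m$. We take $v_j=c/(1-6z_j)$ with $0<c\le H$, so that $\sum_jv_j=cm/H\le m$. The left-hand side of (2.5) becomes

$$\left[1-\frac{cm}6\left(1-\frac1H\right)\right]c^{m/12}\,\omega(g),\qquad \omega(g):=\frac{5+g}{6g^{1/12}}.\tag{2.6}$$

The function $\omega$ decreases up to $g=5/11$ and increases afterward. Its minimum is $(10/11)(11/5)^{1/12}>0.97$. Put $H_0=(5/11)^{1/m}$, and consider three cases.

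(1) $H_0\le H\le2$. Take $c=H$. Since $\omega(g)\ge\omega(H^m)$, expression (2.6) is at least

$$\left[1-\frac{m(H-1)}6\right]\frac{5+H^m}6=
\begin{cases}1+(H-1)^2(2-H)/18,&m=2,\\ 1+(H-1)^2(3+H-H^2)/12,&m=3.\end{cases}$$

Both values are at least one.

(2) $1/2\le H<H_0$. Take $c=H$. Then (2.6) is at least

$$\left[1-\frac{m(H-1)}6\right]H^{m/12}\,\omega(5/11).$$

This function of $H$ is log-concave, so it suffices to check the endpoints. Case (1) covers $H_0$. At $H=1/2$, the product of the first two factors is $(7/6)2^{-1/6}>1.039$ for $m=2$ and $(5/4)2^{-1/4}>1.05$ for $m=3$. Both exceed $1/0.97$.

(3) $H>2$. Take $c=1$. We use $\omega(g)\ge\omega(H^m)$ and $H^{m/12}\le1+m(H-1)/12$. For $m=2$ and $m=3$, respectively, expression (2.6) is at least

$$\frac{(2H+1)(5+H^2)}{3H(5+H)}\qquad\text{and}\qquad\frac{(H+1)(5+H^3)}{3H(3+H)}.$$

The numerators exceed the denominators by $(H-1)(2H^2-5)$ and $H^4+H^3-3H^2-4H+5$. Both differences are positive for $H>2$. ∎

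**Remark 2.5.** Neither the term $\log(1/\gamma)$ nor the second observation can be dropped. Let every volume be uniform on $\{0,1\}$, and note that $\Lambda_i(Q_i)\ge m_iw_0$ for a minimizing representation (2.1).

For the first claim, fix a common sample size $m$. Let $A$ be the event that all volumes equal one, and put $\gamma=2^{-n-1}$. With probability tending to one as $n\to\infty$, the set $J$ of items whose samples are all zero has $|J|\ge n2^{-m-1}$. The arithmetic–geometric mean inequality gives $Q(A)\le(r/(m|J|))^{|J|}$ on $\mathcal F(r)$. This is below $F(A)-\gamma$ if $r\le c_mn$, for a small constant $c_m>0$. Thus, for fixed $m$, the budget must be of order $\log(1/\gamma)$.

For the second claim, take $m=1$ and $A=\{\sum_ia_i>n/2\}$. With probability tending to $1/2$, the observed sum is at most $n/2-n^{1/4}$. Markov's inequality then gives $Q(A)\le rn^{-1/4}$ on $\mathcal F(r)$, whereas $F(A)\to1/2$.

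## 3. Bounding the chance constraint under the likelihood ambiguity set.

Maximizing a probability over $\mathcal F(r)$ is a nonconvex problem. In this section we bound its value by a recursion and show that the resulting bound is close to the best that any procedure can give.

Let $\Xi_i=[s_i,t_i]$ and $m_i=m$ for all $i$. Fix a nonzero solution $x$ independently of the samples, and label its selected items $1,\dots,k$. Write $A=\{a:\sum_{i=1}^ka_i>b\}$, so that $p(x)=F(A)$. A possibly randomized statistic $u'$ is a *valid bound* if $\operatorname{Prob}(u'\ge F(A))\ge1-\beta$ for every product law $F$ on $\Xi$.

**Definition 3.1** (contaminated violation probability). *For $\rho\ge0$, let*

$$p_\rho:=\max\left\{\Big(\bigotimes_i\frac{F_i+\rho_i\delta_{t_i}}{1+\rho_i}\Big)(A):\ \rho_i\ge0,\ \sum_i\rho_i\le\rho\right\}.$$

Here $\rho$ limits the total contamination over all items, and $p_0=p(x)$. This quantity plays the role of a two-point modulus of continuity in the sense of Donoho and Liu [8].

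Given $\gamma\in(0,1/e]$, $\beta\in(0,1)$, and $\eta\in(0,1]$, set

$$L=\log\frac1\gamma,\quad r=12\log\frac1{\gamma\beta},\quad\theta=\frac{4r}\eta,\quad\tau=\frac\eta{4L},\quad\varepsilon=\frac{2\theta}{\tau m}=\frac{32rL}{\eta^2m}.\tag{3.1}$$

Define $V_k(s)=\mathbf 1\{s>b\}$ and, for $i=k,\dots,1$,

$$V_{i-1}(s):=\max\left\{\frac1m\sum_{j=1}^mV_i(s+y_{i,j}),\ \ \varepsilon V_i(s+t_i)\right\}.\tag{3.2}$$

At each item, the recursion either draws an observation or takes the largest possible volume at a discount $\varepsilon$. Let $\bar V$ be any statistic with $V_0(0)\le\bar V\le e^{\eta/5}V_0(0)$, and put

$$u(x):=\gamma+e^{\eta/4}\,\bar V^{\,1-\tau}.\tag{3.3}$$

For the analysis, let $d(a)$ be the least number of coordinates of $a$ that must be raised to their upper endpoints to reach $A$, with $d(a)=\infty$ if this is impossible. Put $\Psi:=\mathbb E_F\,\varepsilon^{d}$. The event $\{d\le j\}$ is a violation under the budget uncertainty set of Bertsimas and Sim [3] with budget $j$. The geometric discount resembles that used for smooth sensitivity [17].

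**Theorem 3.2.** *Suppose that $\varepsilon\le1/2$, and let $\rho=2L\varepsilon=64rL^2/(\eta^2m)$.*

(i) *Validity: $u(x)\ge\gamma+\sup_{Q\in\mathcal F(r)}Q(A)$. Hence $u(x)$ is a valid bound.*

(ii) *Conservativeness: for every $F$, with probability at least $1-\beta$,*

$$u(x)\le\gamma+e^\eta\max\{\Psi,\gamma\}\le e^{\eta+\rho}p_\rho+4\gamma.$$

(iii) *Lower bound: every valid bound $u'$ based on $m_0$ samples per item satisfies, for every $F$ and $\rho'\ge0$,*

$$\operatorname{Prob}(u'<p_{\rho'})\le\beta e^{m_0\rho'}.$$

*Proof.* (i) Each $V_i$ is nondecreasing. We claim that, for every product law $Q$,

$$Q\Big(s+\sum_{l=i+1}^ka_l>b\Big)\exp\Big(-\frac1\theta\sum_{l=i+1}^k\Lambda_l(Q_l)\Big)\le V_i(s)^{1-\tau}.$$

This is clear for $i=k$. To pass from $i$ to $i-1$, integrate against a minimizing representation (2.1) of $Q_i$. Then apply Lemma 3.3(i) with $f_j=V_i(s+y_{i,j})^{1-\tau}$ and $B=V_i(s+t_i)^{1-\tau}$.

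At $i=0$, the claim gives $Q(A)\le e^{r/\theta}V_0(0)^{1-\tau}$ on $\mathcal F(r)$. Since $r/\theta=\eta/4$, part (i) follows from Theorem 2.2.

(ii) Let $d_i(s)$ be the least number of items among $i+1,\dots,k$ that must be raised to exceed $b$ from the initial load $s$. Then

$$\varepsilon^{d_{i-1}(s)}=\max\big\{\varepsilon^{d_i(s+a_i)},\ \varepsilon\cdot\varepsilon^{d_i(s+t_i)}\big\}.$$

The expectation of a maximum is at least the maximum of the expectations. Backward induction therefore gives $V_0(0)\le\mathbb E_{\hat F}\,\varepsilon^d$.

Changing one coordinate changes $d$ by at most one, unless $d$ is identically infinite. Lemma 3.4 thus applies to $\varepsilon^d$. Because $\varepsilon^d\le1$, it gives

$$\Big(\mathbb E\big[(\mathbb E_{\hat F}\,\varepsilon^d)^\theta\big]\Big)^{1/\theta}\le\Psi^{1-\tau}.$$

By Markov's inequality, with probability at least $1-\beta$,

$$V_0(0)\le\beta^{-1/\theta}\Psi^{1-\tau}\le e^{\eta/48}\Psi^{1-\tau}.$$

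Moreover,

$$\Psi^{(1-\tau)^2}\le\max\{\Psi,\gamma\}^{1-2\tau}\le e^{\eta/2}\max\{\Psi,\gamma\}.$$

The first inequality in (ii) follows because $1/4+1/5+1/48+1/2<1$. The second follows from Lemma 3.5 and $1+e<4$.

(iii) Let $G$ attain $p_{\rho'}$. As measures, $F_i\le(1+\rho_i)G_i$. Every event determined by the samples and the internal randomness of $u'$ is therefore at most $e^{m_0\rho'}$ times as likely under $F$ as under $G$. The event $\{u'<G(A)\}$ has probability at most $\beta$ under $G$. ∎

Parts (ii) and (iii) involve the same function $\rho\mapsto p_\rho$. Every valid procedure must allow for a total contamination of order $1/m$. The bound $u(x)$ allows for only a polylogarithmic multiple of that amount, regardless of the number of items.

**Lemma 3.3.** *Let $\nu=1/(1-\tau)$, with the parameters of Theorem 3.2.*

(i) *For $f_1,\dots,f_m\in[0,B]$ and every probability vector $w$,*

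$$\Big(w_0B+\sum_jw_jf_j\Big)\prod_j(mw_j)^{1/\theta}\le\max\Big\{\frac1m\sum_jf_j^\nu,\ \varepsilon B^\nu\Big\}^{1/\nu}.$$

(ii) *If $\bar Y$ is the average of $m$ independent copies of $Y\in[\varepsilon B,B]$, then $(\mathbb E\bar Y^\theta)^{1/\theta}\le(\mathbb EY^\nu)^{1/\nu}$.*

*Proof.* The case $B=0$ is trivial. For $C\ge1$, Taylor's formula gives

$$z\log z-z+1\ge\frac{(z-1)^2}{2C},\qquad0\le z\le C.\tag{3.4}$$

Suppose that $0\le Y\le1/\varepsilon$ and $\mathbb EY=1$. Jensen's inequality under the size-biased law gives $\log\mathbb EY^\nu\ge(\nu-1)\mathbb E[Y\log Y]$. Hence

$$\frac1\nu\log\mathbb EY^\nu\ge\frac{\tau\varepsilon}2\operatorname{Var}Y=\frac\theta m\operatorname{Var}Y.\tag{3.5}$$

(i) If $m^{-1}\sum_jf_j^\nu<\varepsilon B^\nu$, increase the $f_j$ toward $B$ until equality holds. This leaves the right-hand side unchanged and does not decrease the left-hand side. We may thus assume that $m^{-1}\sum_jf_j^\nu\ge\varepsilon B^\nu$, which implies $m^{-1}\sum_jf_j\ge\varepsilon B$. Rescale so that the average of the $f_j$ is one, and hence $B\le1/\varepsilon$.

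Put $f_0=B$ and $z_j=\theta(f_j-1)/m$, so that $z_j\le\tau/2$ for $0\le j\le m$. Let $S=\sum_{j=0}^mw_jf_j$. For $j\ge1$,

$$\log(mw_j)\le mw_j(1-z_j)-1-\log(1-z_j).$$

Sum these inequalities, and add $mw_0(1-z_0)\ge0$ to the right-hand side. This gives

$$\sum_{j=1}^m\log(mw_j)\le-\theta(S-1)-\sum_{j=1}^m\log(1-z_j)\le-\theta\log S+\sum_{j=1}^mz_j^2.$$

Here we used $\sum_{j=1}^mz_j=0$ and $-\log(1-z)\le z+z^2$ for $z\le1/2$. Divide by $\theta$, and apply (3.5) to the empirical law of $f_1,\dots,f_m$.

(ii) Rescale so that $\mathbb EY=1$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbb E\bar Y^\theta\le\mathbb Ee^{\theta(\bar Y-1)}\le\exp\Big(\frac{\theta^2}m\operatorname{Var}Y\Big).$$

Now apply (3.5). ∎

**Lemma 3.4.** *Let $\psi\ge0$ be bounded and Borel, with $\psi(a)\ge\varepsilon\psi(a')$ whenever $a$ and $a'$ differ in one coordinate. Then*

$$\big(\mathbb E[(\mathbb E_{\hat F}\psi)^\theta]\big)^{1/\theta}\le(\mathbb E_F\psi^\nu)^{1/\nu}.$$

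*Proof.* We use induction on the number of coordinates. The case of one coordinate is Lemma 3.3(ii).

Let $g(a_1)$ be the $L^\nu$ norm of $\psi(a_1,\cdot)$ under the true law of the other coordinates. Condition on the samples of item 1. By Minkowski's inequality and the induction hypothesis, the conditional $L^\theta$ norm of $\mathbb E_{\hat F}\psi$ is at most $m^{-1}\sum_jg(y_{1,j})$. Since $\inf g\ge\varepsilon\sup g$, Lemma 3.3(ii) completes the induction. ∎

The next lemma uses the linearity of the constraint. For a set $T$ of items, let $A_T$ be the set of points that belong to $A$ after their coordinates in $T$ are replaced by $t_i$.

**Lemma 3.5.** *Under the assumptions of Theorem 3.2, $\Psi\le e^\rho p_\rho+\gamma$.*

*Proof.* Let $D_i=t_i-\tilde a_i$ be the slack of item $i$. When $d$ is finite, raising any $d$ items with the largest slacks produces a violation.

We mark items as follows. If $k<2L$, mark all of them. Otherwise choose $\ell\ge0$ such that

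$$\sum_i\operatorname{Prob}(D_i>\ell)\le2L\le\sum_i\operatorname{Prob}(D_i\ge\ell).$$

Mark item $i$ if $D_i>\ell$, and use an independent coin if $D_i=\ell$. Choose the coins so that the marking probabilities $q_i$ sum to $2L$.

In both cases the marks are independent, $\sum_iq_i\le2L$, and each marked slack is at least each unmarked slack. Let $J$ be the marked set. If $d\le|J|$, a smallest set producing a violation can be chosen inside $J$. Therefore

$$\varepsilon^d\le\sum_{T\subseteq J}\varepsilon^{|T|}\mathbf 1_{A_T}+\varepsilon^{|J|}\mathbf 1\{k\ge2L\}.$$

When $k\ge2L$, the last term has expectation $\prod_i(1-(1-\varepsilon)q_i)\le e^{-L}=\gamma$.

The events $\{T\subseteq J\}$ and $A_T$ are independent. Hence the sum over $T$ has expectation

$$\sum_TF(A_T)\prod_{i\in T}\varepsilon q_i=\Big(\bigotimes_i(F_i+\varepsilon q_i\delta_{t_i})\Big)(A)\le p_\rho\prod_i(1+\varepsilon q_i)\le e^\rho p_\rho.$$

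This proves the lemma. ∎

## 4. Solution methods for the data-driven robust counterpart.

Section 4.1 evaluates the bound (3.3). Section 4.2 uses it to select a solution.

**4.1. Evaluation by dynamic programming.** The functions in (3.2) can have exponentially many jumps. We control their size by rounding their values, as in the approximation schemes of Halman et al. [10].

**Theorem 4.1.** *Suppose that $\varepsilon\le1/2$. A value $\bar V$ with $V_0(0)\le\bar V\le e^{\eta/5}V_0(0)$ can be computed in $O(kmK\log(mK))$ arithmetic operations and comparisons, where $K=O(k^2\log m/\eta)$.*

*Proof.* Run (3.2) backward. After each stage, round every positive value up to an integer power of $1+\eta/(5k)$. The recursion is monotone and positively homogeneous, so the computed functions satisfy

$$V_i\le\bar V_i\le(1+\eta/(5k))^{k-i}V_i.$$

Since $1/m\le\varepsilon\le1$, all positive values lie in $[m^{-k},1]$. Each $\bar V_i$ is therefore a nondecreasing step function with at most $K$ jumps. One stage sorts and scans the jumps of $m+1$ shifted copies of this function, which takes $O(mK\log(mK))$ operations. Return $\bar V_0(0)$. ∎

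**4.2. Selection among candidate solutions.** Let $X\subseteq\{0,1\}^n$ be chosen independently of the samples. For example, it may be generated from separate data by the method of [21]. Assume that $b\ge0$ and $0\in X$, and set $u(0)=0$. Consider

$$\max\Big\{\sum_{i=1}^nc_ix_i:\ x\in X,\ u(x)\le\alpha\Big\}.\tag{4.1}$$

**Corollary 4.2.** *Use $\beta/|X|$ in place of $\beta$ in (3.1), and suppose that $\varepsilon\le1/2$. With probability at least $1-2\beta$, every optimal solution of (4.1) is feasible for the CCKP, and its value is at least that of every $x\in X$ with $e^{\eta+\rho}p_\rho(x)+4\gamma\le\alpha$.*

*Proof.* Apply Theorem 3.2(i) and (ii) to each nonzero candidate, and take a union bound. ∎

Enumeration solves (4.1) in time polynomial in $|X|$, $n$, $m$, and $1/\eta$. The statistical guarantee also applies to $X=\{0,1\}^n$. In that case $r$ contains a term of order $n$, and we do not claim an efficient algorithm.

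## 5. Applications and extensions.

Section 5.1 translates Theorem 3.2 into sample sizes and capacity margins. Section 5.2 removes the assumption of a single linear constraint.

**5.1. Applications to limited samples.** Throughout this subsection, $x$ is fixed, $\alpha\le1/2$, and $\beta\le1/6$.

**Corollary 5.1.** *Suppose that some valid bound based on $m_0\ge1$ samples per item is at most $\alpha$ with probability greater than $1/2$ under $F$. If*

$$m\ge64rL^2\eta^{-2}\max\{m_0,1/\eta\},$$

*then $u(x)\le e^{2\eta}\alpha+4\gamma$ with probability at least $1-\beta$ under $F$. In particular,*

$$m=O\left(m_0\log^2\frac1\alpha\,\log\frac1{\alpha\beta}\right)$$

*samples per item suffice for $u(x)\le2\alpha$.*

*Proof.* Since $e\beta<1/2$, Theorem 3.2(iii) gives $p_{1/m_0}\le\alpha$. The assumed sample size gives $\rho\le\min\{1/m_0,\eta\}$ and $\varepsilon\le1/2$. Apply Theorem 3.2(ii). For the last statement, take $\eta=1/4$ and $\gamma=\alpha/16$. ∎

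The competing procedure may have unlimited running time and may be designed specifically for $F$. The next result expresses the cost of not knowing $F$ in units of capacity.

**Corollary 5.2.** *Suppose that $t_i-s_i=\Delta>0$ for all $i$. Take $\eta=1$ and $\gamma=\alpha/8$, and assume that $m\ge(32rL)^2$.*

(i) *Let $j=\lfloor2\log(8/\alpha)/\log m\rfloor$. If $F(\sum_{i=1}^ka_i>b-j\Delta)\le\alpha/8$, then $u(x)\le\alpha$ with probability at least $1-\beta$.*

(ii) *Let $j\ge0$ be an integer with $j+1\le\min\{k,\log(1/\alpha)/(2\log m)\}$. There are $F$ and $b$ with $F(\sum_{i=1}^ka_i>b-j\Delta)=0$ for which every valid bound exceeds $\alpha$ with probability greater than $1/2$.*

*Proof.* (i) We have $\varepsilon\le m^{-1/2}$, so $\varepsilon^{j+1}\le\gamma$. The event $d\le j$ implies $\sum_ia_i>b-j\Delta$. Thus $\Psi\le2\gamma$, and Theorem 3.2(ii) gives $u(x)\le(1+2e)\gamma<\alpha$.

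(ii) Take $F_i=\delta_{s_i}$ and $b=\sum_{i=1}^ks_i+j\Delta$. Divide a total contamination of $1/m$ equally among $j+1$ items. Since $j+1\le L\le m-1$,

$$p_{1/m}\ge(1+m(j+1))^{-(j+1)}>m^{-2(j+1)}\ge\alpha.$$

Apply Theorem 3.2(iii). ∎

Once $m$ exceeds a polylogarithmic threshold, a margin of order $\log(1/\alpha)/\log m$ item ranges is therefore sufficient for any number of items. This order cannot be improved when enough items are selected.

**Remark 5.3.** Products of confidence sets need a much larger margin for large $k$. Suppose that a nonrandomized set is computed from the samples of item $i$ and covers every possible $F_i$ with probability at least $1-\beta$. The law $(m\delta_{s_i}+\delta_{t_i})/(m+1)$ produces the constant sample $s_i$ with probability at least $1/e>\beta$. It must therefore belong to the set computed from that sample. On the instance in Corollary 5.2(ii), the product of these sets contains a law that adds $k\Delta/(m+1)$ to the mean load.

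**5.2. Extensions to multidimensional and monotone constraints.** We return to general sets $\Xi_i$, with $m$ samples per item. Call a Borel event $A$ *monotone* if there are known points $t_i\in\Xi_i$ such that replacing a coordinate $a_i$ by $t_i$ never moves a point out of $A$.

For example, let each $\tilde a_i$ be a vector of resource requirements in a known box, with arbitrary dependence among its components. The event that at least one of several knapsacks overflows is monotone. So is the failure of a coherent reliability system. Definition 3.1, the notation $A_T$, and Theorem 3.2(iii) apply unchanged.

**Theorem 5.4.** *Let $A$ be monotone, and let $L$, $r$, and $\eta$ be as in (3.1). Put*

$$r'=r+12L\log(n+1),\qquad\varepsilon'=\frac{256r'L}{\eta^2m},\qquad\rho'=L\varepsilon',$$

*and suppose that $\varepsilon'\le1/e$. Then $U:=\gamma+\sup_{Q\in\mathcal F(r)}Q(A)$ is a valid bound. For every $F$, with probability at least $1-\beta$,*

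$$U\le e^{\eta+\rho'}p_{\rho'}+4\gamma.$$

*Proof.* Validity follows from Theorem 2.2. For the upper bound, apply that theorem to $1-\mathbf 1_{A_T}$ for each of the at most $(n+1)^L$ sets $T$ with $|T|\le L$. With probability at least $1-\beta$, every such $T$ admits a law $Q^T\in\mathcal F(r')$ with

$$Q^T(A_T)\le F(A_T)+\gamma.\tag{5.1}$$

On this event, consider any $Q\in\mathcal F(r)$ with $Q(A)\ge\gamma$. Other laws contribute at most $2\gamma$ to $U$.

Choose $T$ to maximize $(\varepsilon')^{|T|}Q(A_T)$ over all sets of items. The maximum is at least $Q(A)\ge\gamma$, so $|T|\le L$ and $Q(A_T)\ge\gamma$. Monotonicity and maximality give, for all $i$ and $z\in\Xi_i$,

$$Q(A_T\mid a_i=z)\le Q(A_{T\cup\{i\}})\le Q(A_T)/\varepsilon'.$$

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most $\mathrm{KL}(P\|P')$. By the triangle inequality, the squared Hellinger distances between the marginals of $Q$ and $Q^T$ sum to at most

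$$\frac{2(r+r')}m\le\frac{\varepsilon'\eta^2}{64L}.$$

Lemma 5.5 with $C=1/\varepsilon'$ gives $Q(A_T)\le e^\eta Q^T(A_T)$. Together with (5.1), this yields

$$Q(A)\le(\varepsilon')^{|T|}Q(A_T)\le e^\eta\big((\varepsilon')^{|T|}F(A_T)+\gamma\big).$$

Finally, take $\rho_i=\varepsilon'$ for $i\in T$ and $\rho_i=0$ otherwise in Definition 3.1. This shows that $(\varepsilon')^{|T|}F(A_T)\le e^{\rho'}p_{\rho'}$, and the result follows. ∎

The proof of Corollary 5.1 now applies to $U$, with an additional factor $O(\log(n+1))$ in the sample size. The maximal choice of $T$ is borrowed from the theory of spread families [1]. The remaining lemma uses the entropy argument of Impagliazzo, Moore, and Russell [11].

**Lemma 5.5.** *Let $P$ and $P'$ be product laws, and put $H_i=\int(\sqrt{dP_i}-\sqrt{dP_i'})^2$ and $H=\sum_iH_i$. Suppose that an event $B$ satisfies $P(B)\ge\gamma$ and $P(B\mid a_i=z)\le C\,P(B)$ for all $i$ and $z$, where $C\ge1$. If $CH\le\eta^2/(64L)$, then $P'(B)\ge e^{-\eta}P(B)$.*

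*Proof.* Let $\xi_i\ge0$ be the square root of the density of the absolutely continuous part of $P_i'$ with respect to $P_i$. Then

$$\mathbb E_{P_i}(\xi_i-1)=-H_i/2,\qquad\mathbb E_{P_i}(\xi_i-1)^2\le H_i.$$

In particular, $P_i(\xi_i<1/2)\le4H_i$. Let $B'=B\cap\{\xi_i\ge1/2\text{ for all }i\}$. A union bound gives

$$P(B')\ge(1-4CH)P(B)\ge e^{-8CH}P(B)\ge P(B)/2.\tag{5.2}$$

Let $g_i$ be the density, with respect to $P_i$, of the $i$th marginal of $P(\cdot\mid B')$. Then $g_i\le2C$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, so

$$\sum_i\mathbb E_{P_i}[g_i\log g_i]\le\log\frac1{P(B')}\le2L.$$

By (3.4), $\sum_i\mathbb E_{P_i}(g_i-1)^2\le8CL$.

The density $g_i$ vanishes where $\xi_i<1/2$, and $\log z\ge(z-1)-(z-1)^2$ for $z\ge1/2$. Writing $g_i=1+(g_i-1)$ in the linear term and applying the Cauchy–Schwarz inequality, we obtain

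$$\sum_i\mathbb E_{P_i}[g_i\log\xi_i]\ge-\frac H2-\sqrt{8CLH}-2CH.$$

Jensen's inequality now gives

$$P'(B)\ge\mathbb E_P\Big[\mathbf 1_{B'}\prod_i\xi_i^2\Big]\ge P(B')\exp\big(-5CH-2\sqrt{8CLH}\big).$$

With (5.2), the total loss in the exponent is at most

$$13CH+2\sqrt{8CLH}\le\Big(\frac{13}{64}+\frac1{\sqrt2}\Big)\eta<\eta.$$

This proves the lemma. ∎

## 6. Conclusions.

For independent coefficients with at least two observations each, one logarithmic likelihood budget gives a finite-sample guarantee for any fixed constraint, whatever the number of coefficients. For a knapsack constraint with known ranges, the guarantee has a polynomial-time version. Its sample size is nearly the smallest possible for each distribution, up to a factor of two in the certified risk.

Several questions remain. We have not optimized the constants, which are large in sections 3–5, and we report no numerical experiments. The best constant in (2.2) and the exact logarithmic overhead in Corollary 5.1 are left open. It would also be useful to solve (4.1) efficiently over all binary vectors and to allow limited dependence between items.

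## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math., 194 (2021), pp. 795–815.

[2] D. Bertsimas, V. Gupta, and N. Kallus, *Data-driven robust optimization*, Math. Program., 167 (2018), pp. 235–292.

[3] D. Bertsimas and M. Sim, *The price of robustness*, Oper. Res., 52 (2004), pp. 35–53.

[4] R. J. Buehler, *Confidence intervals for the product of two binomial parameters*, J. Amer. Statist. Assoc., 52 (1957), pp. 482–493.

[5] G. Calafiore and M. C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program., 102 (2005), pp. 25–46.

[6] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz, *Kullback–Leibler upper confidence bounds for optimal sequential allocation*, Ann. Statist., 41 (2013), pp. 1516–1541.

[7] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, *Decision Scaling for Rare Chance-Constrained Programs*, preprint, arXiv:2603.17344, 2026.

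[8] D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, II*, Ann. Statist., 19 (1991), pp. 633–667.

[9] J. C. Duchi, P. W. Glynn, and H. Namkoong, *Statistics of robust optimization: A generalized empirical likelihood approach*, Math. Oper. Res., 46 (2021), pp. 946–969.

[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, *Fully polynomial time approximation schemes for stochastic dynamic programs*, SIAM J. Discrete Math., 28 (2014), pp. 1725–1796.

[11] R. Impagliazzo, C. Moore, and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math., 28 (2014), pp. 173–176.

[12] H. Lam and H. Qian, *Optimization-Based Quantification of Simulation Input Uncertainty via Empirical Likelihood*, preprint, arXiv:1707.05917, 2017.

[13] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008), pp. 674–699.

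[14] A. Madansky, *Approximate confidence limits for the reliability of series and parallel systems*, Technometrics, 7 (1965), pp. 495–503.

[15] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal., 1 (1991), pp. 188–197.

[16] A. Nemirovski and A. Shapiro, *Scenario approximations of chance constraints*, in Probabilistic and Randomized Methods for Design under Uncertainty, Springer, London, 2006, pp. 3–47.

[17] K. Nissim, S. Raskhodnikova, and A. Smith, *Smooth sensitivity and sampling in private data analysis*, in Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 75–84.

[18] A. B. Owen, *Empirical Likelihood*, Chapman & Hall/CRC, Boca Raton, FL, 2001.

[19] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, *From data to decisions: Distributionally robust optimization is optimal*, Manage. Sci., 67 (2021), pp. 3387–3402.

[20] I. Waudby-Smith and A. Ramdas, *Estimating means of bounded random variables by betting*, J. R. Stat. Soc. Ser. B, 86 (2024), pp. 1–27.

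[21] L. Xu, C. Zhang, Z. Xu, and D. Z. Long, *A nonparametric robust optimization approach for chance-constrained knapsack problem*, SIAM J. Optim., 35 (2025), pp. 739–766.
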